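\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pm}{\mathcal{P}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\rew}{\mathrm{rew}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\sub}[1]{\mathsf{sub}_R(#1)}

\title{Parameter Lifting in One Improvement Step\\[4pt]
\large A Short Soundness Proof for Locally Monotone Markov Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parameter lifting verifies a parametric Markov model on a box of parameter
values by checking a single parameter-free model, in which every state chooses
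its own vertex of the box. Junges et al.\ proved the method sound for finite,
locally monotone Markov chains and Markov decision processes on closed,
graph-preserving boxes. Their proof builds a relaxed model, takes an optimal
instantiation of it, and analyses how its solution function depends on each
parameter. This paper gives a shorter, self-contained proof without these
steps. We freeze the values of the states under a given instantiation and round
the parameters to a vertex, separately in each state. This is one step of
classical policy improvement, and it already yields the required strategy. One
lemma covers lower and upper bounds on unbounded reachability probabilities and
on expected rewards. It also shows that graph preservation can be weakened to
well-definedness.

\medskip\noindent
\textbf{Keywords} Probabilistic Model Checking $\cdot$ Parameter Synthesis
$\cdot$ Markov Chains $\cdot$ Policy Improvement
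\end{abstract}

\section{Introduction}

\paragraph{Parametric models.}
When the probabilities in a system are unknown, they can be written as functions
of parameters. This gives parametric Markov chains (pMCs) and, with
nondeterminism, parametric Markov decision processes (pMDPs). \emph{Region
verification} asks whether a specification holds for all parameter values in a
region. Checking the vertices of the region does not suffice, since states that
share a parameter may prefer different values for it.

\paragraph{Parameter lifting.}
Quatmann et al.~\cite{QDJJK16} proposed to let every state select a vertex
independently. A pMC thereby becomes an ordinary Markov decision process (MDP),
and a pMDP becomes a stochastic game. The result is called the
\emph{substitution} of the model. Junges et al.~\cite{JAH} extended the method
from multilinear polynomials to \emph{locally monotone} models, in which each
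distribution consists of multilinear polynomials divided by a common multilinear
denominator.

\begin{example}\label{ex:run}
We borrow the running example of~\cite{QDJJK16,JAH}. Its transitions are
\[
s_0\xrightarrow{p}s_1,\quad s_0\xrightarrow{1-p}s_2,\quad
s_1\xrightarrow{q}s_2,\quad s_1\xrightarrow{1-q}s_3,\quad
s_2\xrightarrow{q}s_1,\quad s_2\xrightarrow{1-q}s_4,
\]
with target $s_3$, sink $s_4$, and
$(p,q)\in[\frac1{10},\frac45]\times[\frac25,\frac7{10}]$. A small $q$ helps in
$s_1$, and a large $q$ helps in $s_2$. A strategy of the substitution may use
$q=\frac25$ in the former and $q=\frac7{10}$ in the latter.
\end{example}

\subsection{Problem statement}
The central theoretical result of~\cite{JAH} is the following statement,
together with its counterpart for pMDPs.

\begin{center}
\fbox{\parbox{0.93\textwidth}{\textbf{Soundness of parameter lifting.}
Take a finite, locally monotone pMC, a closed, rectangular, graph-preserving
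region, and a bound on an unbounded reachability probability or on an expected
reward. If every memoryless deterministic strategy of the substitution meets the
bound, then so does every instantiation in the region.}}
\end{center}

\subsection{Solution approach}
The known proof studies the reachability probability as a function of the
parameters. We never form this function. Instead, we fix one instantiation and
treat its reachability probabilities as constants. Each state then faces a
one-step problem that involves only its own transition functions, and a vertex
solves that problem. Making all these local choices at once cannot decrease the
probability. This last inference is Howard's policy improvement
argument~\cite{How60}, whose one-line proof we include.

\subsection{Overview of the paper}
Section~\ref{sec:prelim} contains the definitions. Section~\ref{sec:pmc} proves
soundness for pMCs, and Section~\ref{sec:pmdp} deduces it for pMDPs.
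Section~\ref{sec:wd} is an addition on which these proofs do not depend.
Section~\ref{sec:related} compares the argument with earlier work, and
Section~\ref{sec:concl} concludes.

\subsection{Contributions of this paper}
The contribution is a simpler proof of known results. Theorems~\ref{thm:pmc}
and~\ref{thm:pmdp} below contain all four theorems on parameter lifting
in~\cite[Sections~7 and~8]{JAH}, under the same assumptions: optimality of
vertices for the relaxation (Theorem~4 there), and soundness for reachability in
pMCs (Theorem~5), for expected rewards in pMCs (Theorem~6), and for reachability
in pMDPs (Theorem~7). We use no result of~\cite{JAH} and no theorem about MDPs
or games. In particular, we do not assume that memoryless deterministic
strategies are optimal. As a by-product, soundness extends to closed rectangular
regions that are well-defined but not graph preserving (Theorem~\ref{thm:wd}).

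\section{Preliminaries}\label{sec:prelim}

\subsection{Parameters and regions}
Let $V$ be a finite set of parameters. An \emph{instantiation} is a point
$u\in\mathbb{R}^V$, and $f[u]$ is the value of a rational function $f$ at $u$.
A real polynomial is \emph{multilinear} if it has degree at most one in each
parameter. Throughout, a \emph{region} is closed and rectangular:
$R=\prod_{p\in V}[\underline{p},\overline{p}]$. Its \emph{vertices} form the set
$B=\prod_{p\in V}\{\underline{p},\overline{p}\}$. Vectors and matrices are
compared entrywise.

\subsection{Probabilistic models}
A \emph{pMDP} $\M$ has a finite set $S$ of states, an initial state $s_I$, and a
finite set $\Act(s)\neq\emptyset$ of actions for each state $s$. Its transition
probabilities $\Pm(s,\alpha,t)$ and rewards $\rew(s,\alpha)$ are rational
functions over $V$. A \emph{pMC} $\D$ has one action per state, which we drop
from the notation. As in~\cite{JAH}, \emph{strategies} are memoryless and
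deterministic: a strategy $\sigma$ selects one action per state and induces a
pMC $\M^\sigma$. Evaluating all functions at $u$ gives the model $\M[u]$.

A region $R$ is \emph{well-defined} if, at every $u\in R$, all these functions
are defined, each $\Pm(s,\alpha,\cdot)[u]$ is a probability distribution, and
the rewards are non-negative. It is \emph{graph preserving} if, moreover, each
transition function is either identically zero or positive throughout $R$.

\begin{definition}[Local monotonicity \cite{JAH}]
A pMDP is \emph{locally monotone} if, for every $s$ and $\alpha\in\Act(s)$, the
functions $\Pm(s,\alpha,t)$, $t\in S$, and $\rew(s,\alpha)$ can be written with
multilinear numerators over a common multilinear denominator.
\end{definition}

For models without rewards, take $\rew=0$. On a well-defined region the common
denominator has no zero.\footnote{If fractions are identified up to
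cancellation, first cancel all factors shared by the denominator and all the
numerators. This preserves multilinearity. Each remaining irreducible factor of
the denominator divides the reduced denominator of one of the functions, and
that function is defined on all of $R$.}

\subsection{Specifications}
Fix a set $T\subseteq S$ of target states, without loss of generality absorbing.
The \emph{value} $\val^D(s)$ of a state $s$ in a Markov chain $D$ is one of the
following:
\begin{enumerate}
\item the probability of eventually reaching $T$ from $s$, or
\item the expected reward collected from $s$ before reaching $T$, which is
$\infty$ by convention unless $T$ is reached almost surely.
\end{enumerate}
A \emph{specification} $\varphi$ selects one kind of value and requires
$\val^D(s_I)\sim\lambda$, where ${\sim}\in\{<,\le,\ge,>\}$ and
$\lambda\in\mathbb{R}$. Thus $\neg\varphi$ is again a specification. We write
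$\D,R\models\varphi$ if $\D[u]\models\varphi$ for all $u\in R$. For pMDPs there
are a \emph{demonic} and an \emph{angelic} relation:
\begin{align*}
\M,R\models_d\varphi &\iff \forall u\in R.\ \forall\sigma.\ \M^\sigma[u]\models\varphi,\\
\M,R\models_a\varphi &\iff \forall u\in R.\ \exists\sigma.\ \M^\sigma[u]\models\varphi.
\end{align*}

\section{Region Verification of Parametric MCs}\label{sec:pmc}

\subsection{The substitution}

\begin{definition}[Substitution of a pMC \cite{QDJJK16,JAH}]
For a pMC $\D$ and a well-defined region $R$, the MDP $\sub{\D}$ has the states
and the initial state of $\D$. Its actions are the vertices $v\in B$. In state
$s$, action $v$ earns $\rew(s)[v]$ and leads to $t$ with probability
$\Pm(s,t)[v]$.
\end{definition}

In~\cite{JAH}, an action lists only the parameters that occur at the state. This
removes duplicate actions and does not change the set of induced chains.

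For a map $w\colon S\to R$, let $\D[w]$ be the Markov chain in which the reward
and the outgoing transitions of each state $s$ are evaluated at $w(s)$. The
instantiations in $R$ are the constant maps. The strategies of $\sub{\D}$ are
the maps $\rho\colon S\to B$, and $\sub{\D}^\rho=\D[\rho]$.

\begin{theorem}\label{thm:pmc}
Let $\D$ be a locally monotone pMC and $R$ a closed, rectangular,
graph-preserving region. For either kind of value and every $w\colon S\to R$,
there are strategies $\rho^-,\rho^+$ of $\sub{\D}$ with
\begin{equation}\label{eq:sandwich}
\val^{\D[\rho^-]}\ \le\ \val^{\D[w]}\ \le\ \val^{\D[\rho^+]}.
\end{equation}
Hence, for every unbounded reachability or expected reward specification
$\varphi$,
\begin{equation}\label{eq:sound}
\bigl(\forall\rho.\ \sub{\D}^\rho\models\varphi\bigr)\implies\D,R\models\varphi .
\end{equation}
\end{theorem}

\subsection{Rounding to vertices}
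The values of a Markov chain solve a linear system $x=b+Qx$. We prove the
theorem by rounding the parameters in this system row by row.

\begin{lemma}[Rounding]\label{lem:round}
Let $Q$ be a square matrix and $b$ a vector, both indexed by a finite set $Z$.
Suppose that in each row $s$, the entries $b(s)$ and $Q(s,t)$ are multilinear
polynomials divided by a common multilinear denominator without zeros on $R$.
For $w\colon Z\to R$, obtain $Q_w$ and $b_w$ by evaluating row $s$ at $w(s)$.
Suppose that $Q_w\ge0$ and $Q_w^n\to0$ for all $w$, so that $x=b_w+Q_wx$ has a
unique solution $x_w$. Then for every $w$ there are $\rho^-,\rho^+\colon Z\to B$
with $x_{\rho^-}\le x_w\le x_{\rho^+}$.
\end{lemma}

\begin{proof}
Freeze the real vector $x=x_w$. For each $s\in Z$, consider the function
\[
h_s=b(s)+\sum_{t\in Z}Q(s,t)\,x(t)
\]
on $R$, which satisfies $h_s[w(s)]=x(s)$. In any one parameter $p$, with the
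others fixed, $h_s$ has the form $(c_1+c_2p)/(c_3+c_4p)$ with a denominator that
does not vanish on $[\underline{p},\overline{p}]$, and so it is monotone there.
Starting from $w(s)$, we can therefore move the parameters to their bounds, one
after another, without decreasing $h_s$. Call the resulting vertex $\rho(s)$.

The inequalities $x(s)\le h_s[\rho(s)]$ say that $x\le b_\rho+Q_\rho x$.
Subtract $x_\rho=b_\rho+Q_\rho x_\rho$ and iterate, using $Q_\rho\ge0$:
\[
x-x_\rho\ \le\ Q_\rho(x-x_\rho)\ \le\ \dots\ \le\ Q_\rho^n(x-x_\rho)
\ \longrightarrow\ 0 .
\]
So we may take $\rho^+=\rho$. For $\rho^-$, move the parameters without
increasing $h_s$, which reverses the inequalities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pmc}]
It remains to write down the usual linear system, cf.~\cite[Ch.~10]{BK08}.
\begin{itemize}
\item For reachability, let $Z$ consist of the non-target states that have a
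path to $T$, and let $b(s)=\sum_{t\in T}\Pm(s,t)$.
\item For rewards, let $Z$ consist of the non-target states that reach $T$
almost surely, that is, from which every reachable state has a path to $T$. Let
$b(s)=\rew(s)$.
\end{itemize}
All chains $\D[w]$ have the same graph. Hence neither $Z$ nor the values outside
$Z$, which are $0$, $1$ or $\infty$, depend on $w$. Let $Q$ be the restriction
of $\Pm$ to $Z\times Z$. Every state of $Z$ has a path to $T$ of length at most
$|Z|$, so all row sums of $Q_w^{|Z|}$ are below one, and $Q_w^n\to0$
geometrically. On $Z$, the values of $\D[w]$ are
$\sum_{k\ge0}Q_w^kb_w=x_w$, where the $k$-th term accounts for step $k+1$.

Lemma~\ref{lem:round} now gives~\eqref{eq:sandwich}, with arbitrary vertices
chosen outside $Z$. If two values satisfy a threshold constraint, so does every
value between them. Taking $w$ constant thus gives~\eqref{eq:sound}.
\end{proof}

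\begin{example}
In Example~\ref{ex:run}, the instantiation $p=q=\frac12$ gives the states
$s_0,s_1,s_2$ the values $\frac12,\frac23,\frac13$. Freezing them yields
\[
h_{s_0}=\tfrac13+\tfrac13p,\qquad h_{s_1}=1-\tfrac23q,\qquad h_{s_2}=\tfrac23q .
\]
So $\rho^+$ takes $p=\frac45$ in $s_0$, $q=\frac25$ in $s_1$, and $q=\frac7{10}$
in $s_2$. The values rise to $\frac{47}{60},\frac56,\frac7{12}$.
\end{example}

\begin{remark}
The \emph{relaxation} of~\cite{JAH} gives every state a private copy of every
parameter, so its instantiations are exactly the maps $w\colon S\to R$.
By~\eqref{eq:sandwich}, the best of the finitely many maps $S\to B$ is optimal
among all of them. This is~\cite[Theorem~4]{JAH}.
\end{remark}

\begin{remark}
Step-bounded reachability must first be reduced to the unbounded case by
unrolling, as~\eqref{eq:sound} fails for it otherwise. Let the initial state
move to $T$, to itself and to a sink with probabilities $\frac{2+p}4$,
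$\frac{1-p}2$ and $\frac p4$, where $p\in[\frac14,\frac34]$. It reaches $T$
within two steps with probability $(6+p-p^2)/8$. This is $\frac{99}{128}$ at
both vertices, but $\frac{100}{128}$ at $p=\frac12$.
\end{remark}

\section{Region Verification of Parametric MDPs}\label{sec:pmdp}
For a pMDP, one player selects the actions and a second player selects the
vertices. Fixing a strategy of the first player brings us back to a pMC.

\begin{definition}[Substitution of a pMDP \cite{QDJJK16,JAH}]
For a pMDP $\M$ and a well-defined region $R$, the stochastic game $\sub{\M}$
starts in $s_I$. In a state $s\in S$, the first player selects
$\alpha\in\Act(s)$, and the game moves to a new state $\langle s,\alpha\rangle$
without reward. There, the second player selects a vertex $v\in B$, which earns
$\rew(s,\alpha)[v]$ and leads to $t\in S$ with probability
$\Pm(s,\alpha,t)[v]$.
\end{definition}

Strategies $\sigma$ and $\tau$ of the two players induce a Markov chain
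$\sub{\M}^{\sigma,\tau}$. The strategies of the first player are those of $\M$.

\begin{theorem}\label{thm:pmdp}
Let $\M$ be a locally monotone pMDP, $R$ a closed, rectangular, graph-preserving
region, and $\varphi$ an unbounded reachability or expected reward
specification. Then
\begin{align}
\bigl(\forall\sigma.\ \forall\tau.\ \sub{\M}^{\sigma,\tau}\models\varphi\bigr)
&\implies\M,R\models_d\varphi,\label{eq:dem}\\
\bigl(\exists\sigma.\ \forall\tau.\ \sub{\M}^{\sigma,\tau}\models\varphi\bigr)
&\implies\M,R\models_a\varphi.\label{eq:ang}
\end{align}
\end{theorem}

\begin{proof}
Let $\sigma$ satisfy $\sub{\M}^{\sigma,\tau}\models\varphi$ for all $\tau$.
Given $\rho\colon S\to B$, put $\tau(\langle s,\alpha\rangle)=\rho(s)$. The
chain $\sub{\M}^{\sigma,\tau}$ runs like $\M^\sigma[\rho]$ with a deterministic,
reward-free step inserted before each transition. Hence
$\M^\sigma[\rho]\models\varphi$ for all $\rho$. Applying~\eqref{eq:sound} to the
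locally monotone pMC $\M^\sigma$ gives $\M^\sigma[u]\models\varphi$ for all
$u\in R$. Use this for every $\sigma$ to obtain~\eqref{eq:dem}, and for a
witnessing $\sigma$ to obtain~\eqref{eq:ang}.
\end{proof}

\section{Regions That Are Not Graph Preserving}\label{sec:wd}
Graph preservation served only to find a common set $Z$ with $Q_w^n\to0$.
A discount factor achieves the same on any well-defined region.

\begin{theorem}\label{thm:wd}
For locally monotone models and unbounded reachability or expected reward
specifications, the implications \eqref{eq:sound}, \eqref{eq:dem}
and~\eqref{eq:ang} hold on every closed, rectangular, well-defined region.
\end{theorem}

\begin{proof}
By the proof of Theorem~\ref{thm:pmdp}, it suffices to show~\eqref{eq:sound}.
We may assume $s_I\notin T$. Let $Z=S\setminus T$, let $Q$ be the restriction of
$\Pm$ to $Z\times Z$, and let $0<\gamma<1$. Put $b(s)=\sum_{t\in T}\Pm(s,t)$ for
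reachability, and $b(s)=\rew(s)+\sqrt{1-\gamma}$ for rewards.
Lemma~\ref{lem:round} applies to $\gamma Q$ and $b$. With
$y^\gamma_w=\sum_k\gamma^k(Q_w^kb_w)(s_I)$, it gives
\[
\min_\rho y^\gamma_\rho\ \le\ y^\gamma_u\ \le\ \max_\rho y^\gamma_\rho
\qquad\text{for all }u\in R.
\]
There are finitely many strategies $\rho$. So~\eqref{eq:sound} follows once we
know that $y^\gamma_w\to\val^{\D[w]}(s_I)$ as $\gamma\uparrow1$, for every
$w\colon S\to R$.

For reachability, this is monotone convergence. For rewards, $y^\gamma_w$ is the
expected discounted reward plus $\sqrt{1-\gamma}\,\sum_k\gamma^km_k$, where
$m_k$ is the probability of avoiding $T$ for $k$ steps. If $T$ is reached almost
surely, then $m_k$ decays geometrically, as in the proof of
Theorem~\ref{thm:pmc}. The extra term then tends to $0$, and monotone
convergence applies to the discounted reward. Otherwise $m_k\ge\delta$ for some
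$\delta>0$ and all $k$, and $y^\gamma_w\ge\delta/\sqrt{1-\gamma}\to\infty$, as
required.
\end{proof}

\section{Related Work and Discussion}\label{sec:related}

\paragraph{The earlier proof.}
The simplest complete proof that we know of is that of~\cite{QDJJK16}, extended
to locally monotone models in~\cite{JAH} and outlined in the
survey~\cite{JJK22}.\footnote{Parameter lifting is also treated in the
thesis~\cite{Jun20}, whose proofs we have not examined.} For reachability in
pMCs it has five steps:
\begin{enumerate}
\item Construct the relaxation and compare it with the original pMC.
\item Obtain an optimal instantiation from compactness and from the continuity
of the solution function, which is derived from its rationality.
\item Decompose paths at their returns to a state, to show that the solution
function is a quotient of affine functions in a parameter private to that state.
\item Move the optimal instantiation to a vertex by an exchange argument.
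\item Identify the vertices of the relaxed region with strategies, and the
substitution of the relaxation with that of the pMC.
\end{enumerate}
Expected rewards are left to an analogous argument.

Steps 2 and~3 carry the analysis in that proof, and both disappear here.
Steps 1 and~5 shrink to the notation $\D[w]$. We keep the fact that a quotient
of affine functions is monotone, and the idea of moving one coordinate at a
time. However, we apply them to $h_s$, which has the required form by the
definition of local monotonicity. The corresponding fact for a single transition
function is already noted in~\cite{JAH}. Rewards need no second argument, since
they change only $Z$ and $b$. Our reduction from pMDPs to pMCs is essentially
that of~\cite{QDJJK16,JAH}, stated without minima and maxima.

\paragraph{Policy improvement.}
The second half of the proof of Lemma~\ref{lem:round} is the classical policy
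improvement argument~\cite{How60,Put94}. Mont\'ufar and Rauh~\cite{MR17} use
policy improvement in a similar spirit, to move policies of partially observable
MDPs to low-dimensional faces of the simplex. Closely related iterations compute
hitting times and probabilities of imprecise Markov chains~\cite{Kra21,SQK25}.
For pMCs, the monotonicity analysis of Spel et al.~\cite{SJK19} uses the sign of
what is, in our notation, a partial derivative of $h_s$. Letting a discount
factor tend to one is also a standard device~\cite{Bla62}.

\paragraph{Interval Markov chains.}
Interval models can be analysed through the extreme points of their sets of
distributions~\cite{GLD00,SVA06}. By analogy, one could write each row of
$\D[u]$ as a convex combination of its evaluations at the vertices, view $u$ as
a randomised strategy of $\sub{\D}$, and quote the optimality of memoryless
deterministic strategies. That route also explains why graph preservation is
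dispensable. It leaves the passage from local choices to global values to the
quoted theorem, whereas Lemma~\ref{lem:round} proves it and needs no convex
decomposition. Heck et al.~\cite{HQSKJ25} remove both local monotonicity and
graph preservation by abstracting a pMC into an interval Markov chain. Their
soundness theorem concerns that abstraction, which bounds each transition
separately, and not the vertex substitution studied here.

\section{Conclusion and Future Work}\label{sec:concl}
For locally monotone models on closed, rectangular, graph-preserving regions,
one improvement step rounds any instantiation to a strategy of the substitution
whose values are at least as large, or at least as small. Soundness of parameter
lifting for unbounded reachability and expected rewards follows directly.

\paragraph{Future work.}
Lemma~\ref{lem:round} uses multilinearity only to find a vertex at which $h_s$
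is no smaller, or no larger, than at the given point. Other classes of
transition functions may admit small finite sets of points with this property,
and hence substitutions with the same proof.

\end{document}
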